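\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\Err}{\mathrm{Err}_{\mathrm{out}}}
\newcommand{\hb}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the error bound for leave-one-out cross validation
in high dimensions, without leave-two-out fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahnama Rad, Zhou and Maleki (2020) gave an explicit bound $C_v/n$ on the mean
squared error of leave-one-out cross validation for penalized generalized linear
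models in high dimensions. Their proof, like the shortest later one we know,
estimates two error terms separately and needs a second family of fits, with two
observations removed. We bound both terms at once by one elementary inequality.
The leave-two-out fits disappear, together with every assumption made about
them, and we obtain the same constant or a smaller one. One hypothesis has to be
corrected: the original argument uses a bound on the expectation of a product,
but assumes only a bound on the product of the expectations. We show that the
theorem is false without a correction, even as to its rate. The corrected
hypothesis holds, with unchanged constants, in every example given for the
original theorem.
\end{abstract}

\section{Introduction}

A fitted model is judged by its error on data it has not seen, and that error
usually has to be estimated from the training sample. When there are about as
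many features as observations, holding out a fixed fraction of the sample can
change the fit appreciably. This is the reason to hold out one observation at a
time.

Let $D=(Z_1,\dots,Z_n)$, $n\ge2$, consist of i.i.d.\ pairs
$Z_i=(y_i,x_i)\in\R\times\R^p$, and let $Z_o=(y_o,x_o)$ be a further independent
copy. Given a loss $\ell$, a regularizer $r$ and $\lambda\ge0$, let $\hb$ and
$\hb_{/i}$ minimize, respectively,
\[
F(\beta)=\sum_{j=1}^n\ell(y_j\mid x_j^\top\beta)+\lambda r(\beta),
\qquad
F_{/i}(\beta)=F(\beta)-\ell(y_i\mid x_i^\top\beta).
\]
For an error measure $\phi$, the out-of-sample error and its leave-one-out
estimate are
\[
\Err=\E[\phi(y_o,x_o^\top\hb)\mid D],
\qquad
\LO=\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\hb_{/i}).
\]
The main theorem of Rahnama Rad, Zhou and Maleki \cite[Theorem 1]{RZM20} states
that $\E(\LO-\Err)^2\le C_v/n$, with an explicit $C_v$ and with no sparsity
assumption.

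In this paper we give a simpler proof. The difference $\LO-\Err$ has two
sources: the noise in the held-out losses, and the gap between training on $n-1$
and on $n$ points. Both can be read off the $n$ changes in test loss caused by
deleting each observation from the full sample. The \emph{spread} of these
changes bounds the covariance of the held-out losses, and their \emph{average}
bounds the gap. The spread and the squared average add up to the mean square, so
a single stability estimate pays for both.

We do not prove the theorem with its hypotheses exactly as printed, because that
statement is false (Section~\ref{sec:false}). We replace its condition on the
derivative of $\phi$ by a moment bound of the form that the original proof
actually uses. All other hypotheses are kept or weakened, and the conclusion is
kept in full.

\subsection{Notation}

Put $\delta=n/p$, and let $D_{/i}$ be $D$ without $Z_i$. A dot denotes the
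derivative of $\ell(y\mid z)$ or $\phi(y,z)$ in $z$. For $j\in\{o,1,\dots,n\}$
write $\phi_j(\beta)=\phi(y_j,x_j^\top\beta)$, and define $\dot\phi_j(\beta)$ and
$\dot\ell_j(\beta)$ in the same way. Set
\[
\Delta_i=\hb-\hb_{/i},\qquad \beta_{i,t}=\hb_{/i}+t\Delta_i\quad(0\le t\le1).
\]
The Euclidean norm is $|\cdot|$. For random variables, $\ip UW=\E UW$ and
$\|U\|^2=\E U^2$. The operator $\E_j$ integrates out $Z_j$ alone, and
$Q_j=I-\E_j$. By independence, the $Q_j$ are commuting orthogonal projections on
$L^2$. A bar denotes an average over $i=1,\dots,n$. As in \cite{RZM20}, the fits
and their out-of-sample errors are taken to exist.

\subsection{Stability and the accuracy of LO}

The classical stability bound for $\LO$ \cite{BE02} compares only the sample
sizes $n$ and $n-1$; see also \cite[Theorem 2.5]{Lei25}. It is linear in the
stability parameter, and in the present regime it gives a mean squared error of
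order $n^{-1/2}$. Quadratic bounds come from writing the covariance of two
held-out losses as the expectation of a product of two perturbations. This idea
appears in \cite{KLVV13,FV18,BKZ20,BBJM20}, and \cite{Pin26} builds exact
variance formulas on it. The theorem of \cite{RZM20} was extended to nonsmooth
penalties in \cite{ZARM24}. The closest earlier work, and the shortest route to
the theorem that we know, is that of Zou, Rahnama Rad and Maleki
\cite[Theorem 2.1]{ZRM26}. We compare the arguments in
Section~\ref{sec:compare}.

Our proof borrows the covariance identity just mentioned, the splitting of the
error from \cite{RZM20}, and the standard strong convexity argument for
stability, as in \cite{BE02}. Measuring a variance at sample size $n-1$ by the
spread of leave-one-out values is the idea of the jackknife \cite{ES81}. What we
have not seen elsewhere is the joint inequality of Lemma~\ref{lem:joint} and the
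cancellation that proves it.

\section{Main results}

\subsection{Assumptions}

\begin{assumption}\label{A1}
The features have mean zero and covariance $\Sigma$, where
$\sigma_{\max}(\Sigma)\le\rho/p$.
\end{assumption}

In particular, $\E|x_i|^2=\operatorname{tr}\Sigma\le\rho$.

\begin{assumption}\label{A2}
The functions $\ell(y\mid\cdot)$ and $r$ are convex and twice differentiable, and
$\phi(y,\cdot)$ is continuously differentiable. There are constants $c_0,c_1$
such that, for all $i$ and $t\in[0,1]$, almost surely $|\dot\ell_i(\hb)|\le c_0$
and
\begin{equation}\label{eq:c1}
\E\bigl[\dot\phi_o(\beta_{i,t})^2\,(x_o^\top\Delta_i)^2\mid D\bigr]
\le c_1^2\,\frac\rho p\,|\Delta_i|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{A3}
There is a constant $\nu>0$ such that, almost surely,
$\nabla^2F_{/i}(\beta_{i,t})\succeq\nu I$ for all $i$ and $t\in[0,1]$.
\end{assumption}

These differ from the assumptions of \cite{RZM20} in two ways. First, we omit all
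their conditions on the leave-two-out fits $\hb_{/ij}$, and their bound on
$\dot\ell_o(\hb_{/i})$. Second, \eqref{eq:c1} takes the place of their condition
\begin{equation}\label{eq:printed}
\E\bigl[\dot\phi_o(\beta_{i,t})^2\mid D\bigr]\le c_1^2 .
\end{equation}
Since $\E[(x_o^\top\Delta_i)^2\mid D]\le(\rho/p)|\Delta_i|^2$, condition
\eqref{eq:c1} holds whenever \eqref{eq:printed} holds conditionally on $x_o$ as
well as on $D$. In particular, it holds whenever $|\dot\phi|\le c_1$. A joint
moment condition of the same kind is used in \cite[Assumption A3-2]{ZRM26}.

\begin{example}
Take $\phi=\ell$. The logistic loss, the pseudo-Huber loss with parameter
$\gamma$, and the smoothed absolute deviation have derivatives bounded in
absolute value by $1$, $\gamma$ and $1$, respectively. This bound serves as both
$c_0$ and $c_1$. These are all the losses offered in \cite{RZM20} for Theorem 1
there, so Corollaries 1 and 2 of that paper are unaffected by the correction.
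\end{example}

\subsection{Main theorem}

\begin{theorem}\label{th:main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and put
\[
V=\E\Var[\phi_o(\hb_{/1})\mid D_{/1}],\qquad
C_b=\Bigl(\frac{c_0c_1\rho\,\delta^{1/2}}{\nu}\Bigr)^2,\qquad
C_v=V+2C_b+2\sqrt{C_b(V+C_b)} .
\]
Then
\[
\E(\LO-\Err)^2\le\frac{\min\{C_v,\ 2(V+C_b)\}}{n}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the entire proof. The constant $C_v$ is exactly
that of \cite{RZM20}. The second constant comes at no extra cost. It is the
smaller one when $V<(2+2\sqrt2)C_b$, by a factor that tends to $2$ as
$V/C_b\to0$.

\subsection{Why a correction is needed}\label{sec:false}

In the proof of Lemma 4 of \cite[Appendix C]{RZM20}, the conditional variance of
$\dot\phi\cdot x_1^\top(\hb_{/1}-\hb_{/12})$ is bounded by its squared
conditional mean, which is then factored by Cauchy--Schwarz. The valid bound is
the conditional second moment, and this does not factor. No other argument can
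close the gap.

\begin{proposition}\label{prop:false}
There are models with $n=p$ that satisfy Assumptions 1--3 of \cite{RZM20} as
printed, with $c_0=\rho=\nu=1$, and have the following properties.
\begin{enumerate}
\item[(a)] In the first, $c_1=1$, $\dot\phi$ does not depend on $z$, and
$\E(\LO-\Err)^2>C_v/n$ for all $n\ge10$.
\item[(b)] In the second, $c_1=\pi$, $|x_i|\le1$, $|\phi|\le1$ and $C_v<42$, but
$\E(\LO-\Err)^2\ge(4-o(1))\,n^{-2/3}$ as $n\to\infty$ through the cubes.
\end{enumerate}
\end{proposition}

The models are given in Appendix~\ref{app:false}. Part (a) shows that it would
not help to put a supremum over $t$ inside the expectation in
\eqref{eq:printed}. Part (b) shows that it would not help to enlarge the
constant. Both use non-Gaussian features, as the printed statement permits.

\subsection{Extensions}

The next result gives two other ways of making the correction. The first allows
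unbounded derivatives and random curvature. The second keeps \eqref{eq:printed}
and imposes the joint moment bound where the original proof uses it, on the
leave-two-out fits.

\begin{corollary}\label{cor:ext}
Let Assumption~\ref{A1} and the convexity and smoothness conditions of
Assumption~\ref{A2} hold.
\begin{enumerate}
\item[(a)] Suppose that $x_i\sim N(0,\Sigma)$ and that
$\nu_1=\inf_t\sigma_{\min}(\nabla^2F_{/1}(\beta_{1,t}))>0$ almost surely. Then the
conclusion of Theorem~\ref{th:main} holds with $C_b$ replaced by
\[
\sqrt3\,\rho\delta\,
\Bigl(\sup_t\E\,\dot\phi_o(\beta_{1,t})^4\Bigr)^{1/2}
\Bigl(\E\bigl[\dot\ell_1(\hb)^4\,|x_1|^4\,\nu_1^{-4}\bigr]\Bigr)^{1/2}.
\]
\item[(b)] Suppose that Assumptions \ref{A2} and \ref{A3} hold for the sample
$D_{/1}$, and that they hold for $D$ with \eqref{eq:printed} in place of
\eqref{eq:c1}. Then $\E(\LO-\Err)^2\le C_v/n$.
\end{enumerate}
\end{corollary}

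See Appendix~\ref{app:ext} for the proof. Part (a) is an analogue of
\cite[Theorem 2]{RZM20}, with different moment conditions and a different
constant.

\section{Connection with earlier proofs}\label{sec:compare}

The proofs in \cite{RZM20} and in \cite[Section 2.3]{ZRM26}, the latter
specialized to $n$ folds, follow the same plan. They introduce the fit
$\hb_{/12}$, expand two held-out losses around it, and check that three cross
terms vanish. The remaining term is bounded by a stability estimate between
sample sizes $n-1$ and $n-2$. The gap due to the training size is then bounded
separately, by a stability estimate of another kind between sizes $n$ and $n-1$.
The arguments of \cite{KLVV13,BBJM20} resample an observation instead of deleting
a second one. They use a replace-one stability at size $n-1$, and they do not
treat the gap to the full fit.

Our proof uses only the fits that occur in the definitions of $\LO$ and $\Err$.
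It has no expansion around an auxiliary fit and no resampled training set. It
needs one stability estimate, at one sample size, and that estimate comes from a
function of one real variable, with no averaged Hessian to invert. The saving
comes from adding the two squared errors \emph{before} estimating them. The
covariance of two deletion effects enters one with a plus sign and the bound for
the other with a minus sign, so it never has to be estimated. On the other hand,
\cite{ZRM26} also treats $k$-fold cross validation and obtains finer bounds on
the bias, which we do not attempt.

\section{Conclusion}

For a learning rule that ignores the order of its data, the mean squared error of
$\LO$ is controlled by the variance of the test loss and the mean square effect
of deleting one observation from the full sample. For penalized generalized
linear models, curvature and \eqref{eq:c1} make the second quantity at most
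$C_b/n$. These two facts give the bound of \cite{RZM20}.

\begin{thebibliography}{99}

\bibitem{BBJM20}
P.~Bayle, A.~Bayle, L.~Janson and L.~Mackey.
Cross-validation confidence intervals for test error.
NeurIPS, 2020. arXiv:2007.12671.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research} 2:499--526, 2002.

\bibitem{BKZ20}
O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms.
COLT, 2020. arXiv:1910.07833.

\bibitem{ES81}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Annals of Statistics} 9:586--596, 1981.

\bibitem{FV18}
V.~Feldman and J.~Vondr\'ak.
Generalization bounds for uniformly stable algorithms.
NeurIPS, 2018. arXiv:1812.09859.

\bibitem{KLVV13}
R.~Kumar, D.~Lokshtanov, S.~Vassilvitskii and A.~Vattani.
Near-optimal bounds for cross-validation via loss stability.
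ICML, PMLR 28(1):27--35, 2013.

\bibitem{Lei25}
J.~Lei.
A modern theory of cross-validation through the lens of stability.
arXiv:2505.23592, 2025.

\bibitem{Pin26}
E.~Pintelas.
The variance of cross-validation in the proportional regime: exact laws and
critical learners. arXiv:2612.41595.

\bibitem{RZM20}
K.~Rahnama Rad, W.~Zhou and A.~Maleki.
Error bounds in estimating the out-of-sample prediction error using leave-one-out
cross validation in high-dimensions.
AISTATS, 2020. arXiv:2003.01770.

\bibitem{ZARM24}
H.~Zou, A.~Auddy, K.~Rahnama Rad and A.~Maleki.
Theoretical analysis of leave-one-out cross validation for non-differentiable
penalties under high-dimensional settings. arXiv:2402.08543, 2024.

\bibitem{ZRM26}
H.~Zou, K.~Rahnama Rad and A.~Maleki.
A stability theory of cross-validation: bias and variance in high dimensions.
arXiv:2612.22189, 2026.

\end{thebibliography}

\appendix
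\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We may assume $V<\infty$. The functions $F$ and $F_{/i}$ are convex, and their
Hessians are positive definite at their minimizers. The fits are therefore
unique, and do not depend on the order of the data. Define the centered held-out
losses and the deletion effects by
\[
\xi_i=Q_i\,\phi_i(\hb_{/i}),\qquad d_i=\phi_o(\hb_{/i})-\phi_o(\hb).
\]
Then $\|\xi_i\|^2=V$. Since $\E_i\phi_i(\hb_{/i})=\E_o\phi_o(\hb_{/i})$,
\begin{equation}\label{eq:split}
\LO-\Err=\bar\xi+\E_o\bar d,
\end{equation}
and so $\|\LO-\Err\|\le\|\bar\xi\|+\|\bar d\|$. Lemmas \ref{lem:joint} and
\ref{lem:stab} below give
\[
\|\bar\xi\|^2+\|\bar d\|^2\le\frac{V+C_b}{n},
\qquad
\|\bar d\|^2\le\|d_1\|^2\le\frac{C_b}{n}.
\]
Hence $n(\|\bar\xi\|+\|\bar d\|)^2$ is at most
$(\sqrt{V+C_b}+\sqrt{C_b})^2=C_v$, and also at most $2(V+C_b)$. \qed

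\begin{lemma}\label{lem:joint}
For any learning rule that ignores the order of its data, if
$\xi_1,d_1\in L^2$ then
\[
\|\bar\xi\|^2+\|\bar d\|^2\le\frac Vn+\|d_1\|^2 .
\]
\end{lemma}

\begin{proof}
The $Q_i$ are self-adjoint and commute, and $Q_i\xi_i=\xi_i$. With
Cauchy--Schwarz and symmetry, this gives
\begin{equation}\label{eq:swap}
\ip{\xi_1}{\xi_2}=\ip{Q_1\xi_1}{Q_2\xi_2}=\ip{Q_2\xi_1}{Q_1\xi_2}
\le\|Q_2\xi_1\|^2 .
\end{equation}
Renaming $Z_1$ as $Z_o$ turns $\xi_1$ into $Q_o\phi_o(\hb_{/1})$. Given
$Z_o,Z_3,\dots,Z_n$, the variables $Q_o\phi_o(\hb_{/1})$ and
$Q_o\phi_o(\hb_{/2})$ are i.i.d., being the same function of $Z_2$ and of $Z_1$.
Their difference is $Q_o(d_1-d_2)$. A variance is half the mean square difference
of two independent copies, so
\[
\|Q_2\xi_1\|^2=\tfrac12\|Q_o(d_1-d_2)\|^2\le\tfrac12\|d_1-d_2\|^2
=\|d_1\|^2-\ip{d_1}{d_2}.
\]
Thus $\ip{\xi_1}{\xi_2}+\ip{d_1}{d_2}\le\|d_1\|^2$, and by exchangeability
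\[
\|\bar\xi\|^2+\|\bar d\|^2
=\frac{V+\|d_1\|^2}{n}
+\frac{n-1}{n}\bigl(\ip{\xi_1}{\xi_2}+\ip{d_1}{d_2}\bigr)
\le\frac Vn+\|d_1\|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, $\|d_1\|^2\le C_b/n$.
\end{lemma}

\begin{proof}
The function $f(t)=F_{/1}(\beta_{1,t})$ has $f'(0)=0$ and
$f''\ge\nu|\Delta_1|^2$. Since $\nabla F(\hb)=0$,
\begin{equation}\label{eq:delta}
\nu|\Delta_1|^2\le f'(1)=-\dot\ell_1(\hb)\,x_1^\top\Delta_1,
\qquad\text{so}\qquad
|\Delta_1|\le\frac{|\dot\ell_1(\hb)|\,|x_1|}{\nu}.
\end{equation}
Now $d_1=-\int_0^1\dot\phi_o(\beta_{1,t})\,x_o^\top\Delta_1\,dt$. By Jensen's
inequality, \eqref{eq:c1}, \eqref{eq:delta} and $\E|x_1|^2\le\rho$,
\begin{equation}\label{eq:jensen}
\|d_1\|^2
\le\int_0^1\E\bigl[\dot\phi_o(\beta_{1,t})^2(x_o^\top\Delta_1)^2\bigr]\,dt
\le\frac{c_1^2\rho}{p}\,\E|\Delta_1|^2
\le\frac{c_0^2c_1^2\rho^2}{p\,\nu^2}.
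\end{equation}
The right side equals $C_b/n$.
\end{proof}

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

Besides Assumption~\ref{A1}, convexity and twice differentiability, the printed
hypotheses ask for the following: the bound $c_0$ on $|\dot\ell_i(\hb)|$ and
$|\dot\ell_o(\hb_{/i})|$; and the curvature bound and the moment bound
\eqref{eq:printed}, along the segments from $\hb$ to $\hb_{/i}$ and from
$\hb_{/i}$ to $\hb_{/ij}$.

In both models take $\ell(y\mid z)=-z$, $r(\beta)=|\beta|^2/2$ and $\lambda=1$.
Every fit is then the sum of its training features, and $c_0=\nu=1$. Let
$e_1,\dots,e_p$ be the standard basis of $\R^p$.

\paragraph{Part (a).}
Let $w_i$ take each of the values $n$ and $-n$ with probability $1/(2n^2)$, and
be $0$ otherwise. Then $\E w_i=0$, $\E w_i^2=1$ and $|w_i|w_i=nw_i$. Put
\[
x_i=w_ie_1/\sqrt n,\qquad y_i=|w_i|,\qquad \phi(y,z)=yz .
\]
The response is a function of $x_i^\top\beta_*$ for $\beta_*=\sqrt n\,e_1$, as
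the model of \cite{RZM20} requires. We have $\rho=1$. Since $\dot\phi=y$ and
$\E y_o^2=1$, we may take $c_1=1$, so $C_b=1$. Moreover
$y_ix_i^\top x_j=w_iw_j$. Therefore
\[
\Err=0,\qquad V=n-1,\qquad \LO=\frac1n\sum_{i\ne j}w_iw_j .
\]
Thus $n\,\E(\LO-\Err)^2=2(n-1)$, while $C_v=(\sqrt n+1)^2$. The difference is
$(\sqrt n-3)(\sqrt n+1)$, which is positive for $n\ge10$. (In this model
$d_i=-w_ow_i$, and Lemma~\ref{lem:joint} holds with equality.)

\paragraph{Part (b).}
This model is built on parity, which also gives the extremal rules in
\cite{Pin26}. Let $n=p=k^3$ and $m=k^2$, with $k\ge2$. Let $a_i$ be uniform on
$\{1,\dots,m\}$, let $s_i$ be an independent uniform sign, and put
\[
x_i=s_ie_{a_i}/\sqrt k,\qquad y_i=\pi k,\qquad \phi(y,z)=\cos(yz).
\]
Then $\sigma_{\max}(\Sigma)=1/(km)=1/p$, so $\rho=1$. At every fit $\beta$, the
number $y_ox_o^\top\beta$ is an integer multiple of $\pi$, and so
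$\dot\phi_o(\beta)=0$. Along the segment between two fits that differ by
observation $j$, this number is constant unless $a_o=a_j$. That event has
conditional probability $1/m$, so the conditional second moment of $\dot\phi_o$
is at most $\pi^2k^2/m=\pi^2$. Hence we may take $c_1=\pi$. As $V\le1$, we get
$C_v\le(\sqrt{1+\pi^2}+\pi)^2<42$.

Let $\tau(a)=(-1)^{\#\{1\le j\le n:\ a_j=a\}}$. Then $\Err=\E_o\tau(a_o)$.
Deleting observation $i$ flips $\tau(a_i)$, so $\LO=-\frac1n\sum_i\tau(a_i)$. If
$a_o=a_1$, then $\tau(a_1)\tau(a_o)=1$. Otherwise observation $1$ contributes a
factor $-1$ to this product, and each other observation contributes an
independent sign with mean $1-4/m$. Using $(u-v)^2\ge-4uv$, we obtain
\[
\E(\LO-\Err)^2\ge4\,\E[\tau(a_1)\tau(a_o)]
=\frac4m-4\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac4m\Bigr)^{n-1}
\ge\frac4{k^2}-4e^{1-4k}.
\]
The right side is $(4-o(1))\,n^{-2/3}$. \qed

\section{Proof of Corollary \ref{cor:ext}}\label{app:ext}

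\paragraph{Part (a).}
Only Lemma~\ref{lem:stab} changes. Apply Cauchy--Schwarz to the integrand in
\eqref{eq:jensen}. For Gaussian features,
$\E(x_o^\top\Delta_1)^4\le3(\rho/p)^2\,\E|\Delta_1|^4$. Finally, use
\eqref{eq:delta} with $\nu_1$ in place of $\nu$. This bounds $n\|d_1\|^2$ by the
stated constant.

\paragraph{Part (b).}
Let $u=\phi_1(\hb_{/1})-\phi_1(\hb_{/12})$. The bound \eqref{eq:jensen}, applied
to the sample $D_{/1}$ with test point $Z_1$, gives $\|u\|^2\le C_b/n$. The
variable $\xi_1-Q_1u$ does not involve $Z_2$, so $Q_2\xi_1=Q_2Q_1u$. By
\eqref{eq:swap}, $\ip{\xi_1}{\xi_2}\le C_b/n$, and hence
$\|\bar\xi\|^2\le(V+C_b)/n$. Next, the integral formula for $d_1$,
Cauchy--Schwarz and \eqref{eq:printed} give
$|\E_od_1|\le c_1\sqrt{\rho/p}\,|\Delta_1|$. By \eqref{eq:delta},
$\|\E_o\bar d\|^2\le\|\E_od_1\|^2\le C_b/n$. The claim follows from
\eqref{eq:split} and the triangle inequality. \qed

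\end{document}
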